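# Bounded-Domain Planning over Tame Classes of Causal Graphs Is Tractable Exactly for Bounded Clock-Width (Unless NP ⊆ P/poly)

Claude

*Autonomous unpublished manuscript*

## Abstract

Much work has gone into finding the causal graphs on which planning with small variable domains is tractable, one family of graphs at a time. In this paper we give a general criterion, in the form of a graph parameter called *clock-width*. When clock-width and domain size are bounded, plan existence can be decided, and a plan generated, in polynomial time. Conversely, call a class of graphs *tame* if it is closed under subgraphs and allows long unbranched paths to be shortened. There is an absolute constant $d_0$ such that, on every tame class of unbounded clock-width, plan existence with domains of size at most $d_0$ is NP-hard under reductions with polynomial advice. Unless NP ⊆ P/poly, this determines the tractable tame classes for every fixed domain bound $d\ge d_0$. Causal graphs may be cyclic, and operators may have any number of pre-conditions.

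## 1. Introduction

The causal graph of a planning problem records which state variables depend on which. A central aim in the study of planning complexity is to say which causal graphs make planning easy. Besides explaining where the difficulty of planning comes from, an answer tells us which simplified problems can be solved inside a heuristic (Helmert, 2006; Katz & Domshlak, 2010).

For unbounded domains the answer is known. Under an assumption from parameterized complexity, only classes of graphs with connected components of bounded size are tractable (Chen & Giménez, 2010). Bounding the domains changes the picture. For instance, polytrees of bounded depth become tractable (Bäckström, Jonsson, & Ordyniak, 2018a). Yet Giménez and Jonsson (2009) proved that directed paths remain NP-hard with five values per variable. Their theorem exhibits one structure that a tractable class must avoid, and raises the question of what the others are.

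We show that, for tame classes and large enough domains, there are three others. The first is large treewidth. We call the remaining two *combs* and *clocks*. Each can force a variable with many parents to change value many times, even when all directed paths are short and the treewidth is small. The clock-width of a graph is the order of the largest of these four structures that it contains.

| Domain size | Class of causal graphs | Plan existence |
|---|---|---|
| unbounded | unbounded components | not in P unless W[1] ⊆ nu-FPT |
| $d\ge5$ | directed paths | NP-hard |
| any fixed $d$ | polytrees of bounded depth | P |
| any fixed $d$ | bounded clock-width | **P** |
| $d\ge d_0$ | tame, unbounded clock-width | **NP-hard, with polynomial advice** |

Table 1: Earlier results and, in boldface, the results of this paper.

Table 1 summarizes the situation. Tameness is a mild requirement. It holds for every class defined by any combination of acyclicity, excluded undirected minors, and bounds on depth, indegree, outdegree or treewidth.

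Section 2 reviews earlier work, and Section 3 defines clock-width and states the main theorem. Section 4 proves tractability and Section 5 proves hardness. Section 6 discusses what is left open. Appendix A reduces the tractability proof to acyclic graphs.

## 2. Related Work

Domshlak and Dinitz (2001) began the systematic study of particular causal graph shapes. For binary variables, polytrees are tractable when the indegree is bounded (Brafman & Domshlak, 2003) and NP-complete otherwise (Giménez & Jonsson, 2008). For larger bounded domains, tractability results for forks, inverted forks and their relatives (Katz & Domshlak, 2010; Katz & Keyder, 2012) were followed by results for restricted polytrees (Aghighi, Jonsson, & Ståhlberg, 2015) and then for all polytrees of bounded depth (Bäckström et al., 2018a). Bäckström, Jonsson, and Ordyniak (2018b) found further tractable classes, as a step towards understanding acyclic planning with bounded treewidth. These papers also treat optimal planning, which we do not.

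The closest classification results are those of Chen and Giménez (2010) and Bäckström and Jonsson (2013), both for unbounded domains. The latter authors obtain hardness from closure conditions on graph classes and from non-uniform reductions. We use both devices.

Several other ingredients have precedents. Trapping a variable between a limited supply of value changes and a matching demand is the method of Giménez and Jonsson (2008, 2009), and our emitters are modelled on their polytree reduction. Williams and Nayak (1997) exploited reversibility in acyclic causal graphs. Brafman and Domshlak (2006) used constraint satisfaction for problems of small treewidth in which each variable changes few times. Bäckström et al. (2018a) bounded the number of changes by recursively decomposing a polytree.

## 3. Notation

A planning problem is a tuple $\langle V,\mathsf{init},\mathsf{goal},A\rangle$. Each variable in $V$ has a finite domain, $\mathsf{init}$ is a state, and $\mathsf{goal}$ is a partial state. The operators in $A$ are listed explicitly, and each consists of two partial states, its pre-condition and post-condition. An operator is applicable when its pre-condition holds, and it overwrites the state with its post-condition. A plan is an applicable sequence of operators leading from $\mathsf{init}$ to a state that satisfies $\mathsf{goal}$.

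The causal graph has an edge $(u,v)$, $u\ne v$, whenever some operator mentions $u$ and has $v$ in its post-condition. We then call $u$ a *parent* of $v$ and $v$ a *child* of $u$. For a class $\mathcal G$ of directed graphs, $\mathrm{PE}(\mathcal G,d)$ is plan existence for problems with causal graph in $\mathcal G$ and domains of size at most $d$.

The terms *path*, *connected*, *neighbour* and *treewidth* ignore edge directions unless we say otherwise. We write $N(C)$ for the set of neighbours of $C$ outside $C$. The *depth* of a graph is the largest number of vertices on a directed path. A *$k$-hub* is a vertex with at least $k$ parents. A vertex $y$ *reaches $u$ in $C$* if there is a directed path from $y$ to $u$, possibly with no edges, whose vertices other than $y$ lie in $C$.

**Definition 3.1.** A *$k$-bundle of $y$ in $C$* consists of a vertex $u$ that $y$ reaches in $C$, called the *stem*, and $k$ disjoint connected subsets of $C$, called *petals*, each containing a child of $u$.

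**Definition 3.2.** We write $\mathrm{rk}_k(y,C)\ge0$ if $C$ contains a child of $y$. We write $\mathrm{rk}_k(y,C)\ge r+1$ if there are a $k$-bundle of $y$ in $C$ and a vertex $z\in C$ such that one of the following holds.

- **(D)** Every petal contains a parent of $z$, and $\mathrm{rk}_k(z,C)\ge r$.
- **(N)** The vertex $z$ has at least $k$ parents in $C$, and it reaches in $C$ a vertex $z'$ such that $\mathrm{rk}_k(z',S)\ge r$ for every petal $S$.

The *rank* $\mathrm{rk}_k(y,C)$ is the supremum of these lower bounds, and may be infinite.

The letters stand for *driving* and *nesting*. The statement $\mathrm{rk}_k(y,C)\ge r$ remains true if we decrease $k$ or $r$, enlarge $C$, or replace $y$ by a vertex that reaches $y$ in $C$.

**Definition 3.3.** Let $G$ have vertex set $V$. A *$k$-comb* is a $k$-bundle of a $k$-hub in $V$, together with a path that meets every petal. A *$k$-clock* is a $k$-hub $y$ with $\mathrm{rk}_k(y,V)\ge k$. The *clock-width* of $G$ is the largest $k$ such that $G$ has depth at least $k$, treewidth at least $k$, a $k$-comb, or a $k$-clock.

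**Definition 3.4.** A *thread* is a path whose inner vertices are each incident with exactly two edges of the graph. A class $\mathcal G$ is *tame* if it is closed under subgraphs and, for some constant $\tau$, the following holds. In any member of $\mathcal G$, any thread with more than $\tau$ edges can be replaced by some shorter thread, with the same ends and at least two edges, so that the result is in $\mathcal G$.

A thread with five or more edges has either an inner vertex with one parent and one child, or two inner sinks. We can bypass the vertex in the first case. In the second we can delete the part between the sinks and identify them. Both operations preserve all the restrictions listed in Section 1, so those classes are tame.

**Theorem 3.5.**

1. *For all fixed $k$ and $d$, there is a polynomial-time algorithm that decides plan existence, and generates a plan if there is one, for problems of clock-width at most $k$ and domain size at most $d$.*
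2. *There is an absolute constant $d_0$ such that, for every tame class $\mathcal G$ of unbounded clock-width, CNF-SAT reduces to $\mathrm{PE}(\mathcal G,d_0)$ in polynomial time with polynomial advice.*

*Hence, if NP ⊄ P/poly, $\mathcal G$ is tame and $d\ge d_0$, then $\mathrm{PE}(\mathcal G,d)$ is solvable in polynomial time if and only if $\mathcal G$ has bounded clock-width.*

## 4. Bounded Clock-Width Is Tractable

In this section we prove Part 1 of Theorem 3.5. We outline the argument, give the proof, and then describe some classes that it covers.

### 4.1 Intuition

We would like to bound the number of times each variable changes, and then apply dynamic programming. No such bound holds, since a variable without parents may have to move back and forth many times to serve its children. However, a variable with few ancestors makes few *irreversible* moves. We therefore record only the range of values within which it can currently move freely.

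For a variable $y$ with many ancestors we bound the actual number of changes. Such a variable only needs to change because its children read it. If many separate parts of the graph make simple demands on $y$, we can reschedule them so that parts with the same demand are served at the same time.

In the absence of combs, this can fail in two ways. The parts may be tied to the changes of another busy variable, which is rule (D). Or their own demands may be complicated, which is rule (N). A long succession of such failures yields a clock.

### 4.2 Formal Proof

Lemmas 4.1–4.4 set up schedules and a decomposition of the graph. Lemmas 4.6–4.8 describe a schedule that cannot be simplified, and Lemma 4.9 extracts high rank from a busy variable in such a schedule. The first lemma is proved in Appendix A.

**Lemma 4.1.** *For each $k$ there are $c$ and $K\ge2$ with the following property. If $G$ has clock-width less than $k$, its strongly connected components have at most $c$ vertices, and contracting them gives an acyclic graph of clock-width less than $K$.*

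We merge each strongly connected component into one variable with at most $\delta=d^c$ values. The post-condition of an operator lies within one component. After splitting each operator into at most $\delta$ copies, it takes one variable from a given value to another, provided each parent lies in an *allowed set* of values. The goal also gives a set of values for each variable.

From now on we work with this acyclic problem. We assume that its graph is connected, since components can be solved separately. All constants and bounding functions below depend only on $K$ and $\delta$.

A variable is *heavy* if some $2K$-hub reaches it in $V$, and *light* otherwise. Children of heavy variables are heavy. A light variable has fewer than $2K$ parents and at most $J=(2K)^K$ ancestors, itself included. Let $M_0=\delta^J$.

**Definition 4.2.** A *schedule* gives each variable $v$ a nonempty set of values $B_v(t)$, its *range*, for each $t\in\mathbb R$. Each $B_v$ is a left-continuous step function with finitely many discontinuities, called the *events* of $v$. An operator is *enabled* at $t$ if each of its allowed sets meets the range of the corresponding parent at $t$. We require the following for all $v$ and $t$.

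1. The first range of $v$ contains its initial value, and the last contains a goal value.
2. If $v$ is heavy, $B_v(t)$ is a singleton.
3. The operators enabled at $t$ induce a strongly connected graph on $B_v(t)$.
4. The right limit $B_v(t+)$ meets $B_v(t)$, or an operator enabled at $t$ leads from $B_v(t)$ to $B_v(t+)$.

Note that a heavy variable depends on its parents only at its own events.

**Lemma 4.3.** *A schedule can be converted into a plan in polynomial time. If a plan exists, there is a schedule in which every light variable has at most $M_0$ events.*

*Proof.* Fix $t$, and suppose that $v$ and its ancestors have values in their ranges at $t$. Then $v$ can be moved anywhere in its range, changing only its ancestors and keeping them in their ranges. This follows by induction along the graph: follow a path given by Condition 3, and before each step set the parents, in reverse topological order. Only light variables move, so the number of steps is bounded by a constant. Several variables can be set in the same way, again in reverse topological order.

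To cross an event time $t$, treat the variables with an event at $t$ in reverse topological order. When $v$ is treated, its ancestors are still in their old ranges. We can therefore move $v$ into $B_v(t+)$ by Condition 4, and it is not touched again during this crossing. After the last event, move all variables to goal values.

Conversely, execute a plan at times $1,2,\dots$, and let $s(t)$ be the state just before $t$. For heavy $v$, put $B_v(t)=\{s(t)(v)\}$. For light $v$, consider the state graph of the problem restricted to the ancestors of $v$. Let $\Gamma_v(t)$ be its strongly connected component containing the restriction of $s(t)$, and let $B_v(t)$ be the set of values that $v$ takes in $\Gamma_v(t)$.

The component changes at most $M_0$ times. For a parent $u$, every state of $\Gamma_v(t)$ restricts to a state of $\Gamma_u(t)$, which gives Condition 3. The plan itself gives Conditions 1 and 4. □

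Next we divide the graph into *pieces*. Fix a rooted tree decomposition with bags of size at most $K$. The set $V$ is a piece. Given a piece $C$, choose a vertex $x\in C$ in the topmost bag meeting $C$. We call $x$ the *root* of $C$ and write $C=C_x$. The components of $C_x\setminus\{x\}$ are again pieces, the *subpieces of $x$*.

A vertex of $N(C_x)$ is the root of a piece containing $C_x$. It thus occurs both at or above, and at or below, the topmost bag meeting $C_x$, so it belongs to that bag. Consequently
$$X_x=N(C_x)\cup\{x\}$$
has at most $K$ elements. It contains $N(S)$ for every subpiece $S$ of $x$.

A *descent* is a sequence of pieces, each a subpiece of the root of the previous one. Call $x$ a *$y$-junction* if $x$ is a child of $y$, or if at least two subpieces of $x$ contain children of $y$. Let $\beta(y,C)$ be the largest number of $y$-junctions among the roots of a descent starting at $C$.

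**Lemma 4.4.** *If $y$ is heavy, then $\beta(y,C)\le R$ for every piece $C$, where $R=(K+2)^K$.*

*Proof.* Suppose that a descent has more than $R$ junctions. For each junction $x$, mark a child of $y$: the vertex $x$ itself if possible, and otherwise one in a subpiece of $x$ that is not in the descent. The marks are distinct, and each vertex has at most two subpieces containing marks.

Form a spanning tree $T$ by joining every vertex, by one edge of the graph, to each of its subpieces. At most $K-1$ edges of $T$ leave $C_x$, since there is at most one for each vertex of $N(C_x)$. Let $T'$ be the smallest subtree containing the marks.

Each branch of $T'$ at $x$ contains a path from $x$ to a mark. At most $K-1$ of these paths leave $C_x$. The others stay in distinct subpieces of $x$, so there are at most two of them. Hence $T'$ has maximum degree at most $K+1$.

Root $T'$ at a mark, and call a vertex *special* if it is marked or the rooted tree branches there. As there are more than $R$ marks, some downward path has $K$ special vertices. Each gives a petal with stem $y$: the vertex alone if it is marked, and otherwise the vertex together with a branch off the path. Since $y$ is heavy, this is a $K$-comb, a contradiction. □

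**Definition 4.5.** Fix a schedule. A *slot* of a heavy variable $y$ is a maximal interval on which $B_y$ is constant. A set $S$ *reads* the slot if some child of $y$ in $S$ has an event in it. Let $\rho(y,S)$ be the number of slots of $y$ that $S$ reads.

A piece $S$ is *$M$-sealed* if it contains no parent of a variable outside $S$ with more than $M$ events. It is *$M$-easy* if, in addition, $\rho(y,S)\le M$ for every heavy $y\notin S$.

Assume that the problem is solvable. Among the schedules with at most $M_0$ events per light variable, consider those with the fewest events of heavy variables. From these we fix one that minimizes
$$\Phi=\sum_{x\in V}\ \sum_{y\text{ heavy}}\rho(y,C_x\setminus\{x\}).$$

**Lemma 4.6.** *A heavy variable $y$ has at most $(\delta+1)(\rho(y,V)+1)$ events.*

*Proof.* Otherwise there are $\delta+1$ consecutive unread slots, and two of them have the same value. Keeping that value from the first through the second gives a schedule with fewer events. □

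**Lemma 4.7.** *There is a function $g$ such that, for all $M\ge M_0$, all $x$, and all heavy $y\in X_x$,*
$$\rho(y,C_x\setminus\{x\})\le g(M)+\sum_S\rho(y,S),$$
*where $S$ ranges over the subpieces of $x$ that are not $M$-easy.*

*Proof.* Let $\Omega$ consist of the events of those variables in $X_x$ that have at most $M$ events, and the events of the parents of light variables in $X_x$. Then $|\Omega|\le 2K^2M$.

For an $M$-easy subpiece $S$, list in increasing order the points of $\Omega$ and the endpoints of the slots of heavy variables in $X_x$ that $S$ reads. The *type* of $S$ records the length of this list and the positions of the points of $\Omega$. For each slot read, it also records the variable, the value, and the positions of the endpoints, which may be infinite. The number of types is bounded in terms of $M$. Let $g(M)$ be $M$ times this bound.

Choose one representative of each type that occurs. For every other $M$-easy subpiece $S$, take an increasing bijection $\varphi_S$ of $\mathbb R$ that maps its list onto the list of its representative. Replace $B_v$ by $B_v\circ\varphi_S^{-1}$ for all $v\in S$.

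The result is a schedule. Dependencies inside $S$ are preserved, and $\varphi_S$ fixes $\Omega$ pointwise. The dependencies between $S$ and $X_x$ are of four kinds.

- A light parent in $X_x$ has its events in $\Omega$, so its range function is invariant under $\varphi_S$.
- For a heavy parent in $X_x$, each slot read by $S$ is mapped to a slot with the same value.
- A heavy child in $X_x$ has its events in $\Omega$, because $S$ is $M$-sealed. At those times no range has changed.
- For a light child in $X_x$, the range functions of its parents have not changed at all.

No term of $\Phi$ increases. If a heavy variable lies in a moved piece $S$, then its slots and the events of all its children are transported by $\varphi_S$, so its terms are unchanged. If it lies neither in a moved piece nor in $X_x$, then neither it nor its children move.

For a heavy variable in $X_x$, note that each set $C_{x'}\setminus\{x'\}$ lies inside one subpiece of $x$, is disjoint from all of them, or contains all of them. In the first two cases the term is unchanged. In the third it cannot grow, since moved pieces now read only slots that their representatives already read.

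In the new schedule, the formerly $M$-easy subpieces together read at most $g(M)$ slots of $y$, and the other subpieces read the same slots as before. If the stated inequality had been false, $\Phi$ would have decreased. □

**Lemma 4.8.** *There is a function $f$ with the following property. Let $M\ge M_0$, let $C$ be a piece, and let $y$ be heavy with $\rho(y,C)>f(M)$. Then $C$ contains a child of $y$ with more than $M$ events, or some $x\in C$ has $2K^2$ subpieces that contain children of $y$ and are not $M$-easy.*

*Proof.* Suppose that neither holds. Put $f_0=0$ and $f_{b+1}=M+g(M)+2K^2f_b$. We show by induction on $|C_x|$ that $\rho(y,C_x)\le f_{\beta(y,C_x)}$ whenever $C_x\subseteq C$ and $y\notin C_x$.

This is clear if $C_x$ has no child of $y$. Otherwise $y\in X_x$. If $x$ is not a $y$-junction, all children of $y$ in $C_x$ lie in one subpiece, and the induction hypothesis applies to it. If $x$ is a junction, it reads at most $M$ slots itself, and Lemma 4.7 bounds the rest.

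If $y\notin C$, Lemma 4.4 now gives $\rho(y,C)\le f_R$. If $y\in C$, then fewer than $K$ children of $y$ lie in $C\setminus C_y$, and Lemma 4.7 with $x=y$ gives $\rho(y,C)\le KM+f_{R+1}$. Take the latter bound as $f(M)$. □

The next lemma is the core of the argument. Rule (N) needs a hub inside the current piece, whereas the hub we find may lie outside. A secondary measure of progress shows that this cannot happen too often.

Write $\mathrm{rk}$ for $\mathrm{rk}_K$. Let $\eta(y)$ be the number of edges on a longest directed path starting at $y$, and let $\Lambda=(R+1)K$. For a heavy $y$ with a child in the piece $C$, define
$$\pi(y,C)=\Lambda\,\mathrm{rk}(y,C)+(R+1)\,\eta(y)+\beta(y,C).$$
The last two terms add up to less than $\Lambda$. Thus $\pi(y,C)\ge p$ implies $\mathrm{rk}(y,C)\ge\lfloor p/\Lambda\rfloor$.

**Lemma 4.9.** *For each $p\ge0$ there is a function $H_p$ with the following property. Let $M\ge M_0$, let $C$ be an $M$-sealed piece, and let $y$ be heavy with $\rho(y,C)>H_p(M)$. Then*

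*(a) $\Lambda\,\mathrm{rk}(y,C)\ge p$, or*

*(b) some heavy $y^*\notin C$ with a child in $C$ has $\pi(y^*,C)\ge p$.*

*Proof.* We use induction on $p$, starting from $H_0=0$. Note that (a) implies (b) when $y\notin C$. Given $H_p$ and $M$, define $a_0=0$ and
$$m_i=(\delta+1)(a_i+KM+1),\qquad m_i'=\max\{m_i,H_p(m_i)\},\qquad a_{i+1}=f(m_i').$$
Put $n=K(p+1)$ and $H_{p+1}(M)=a_n$.

Any $v\in C$ with more than $m_i$ events is heavy and satisfies $\rho(v,C)>a_i$. Indeed, Lemma 4.6 gives $\rho(v,V)>a_i+KM$, and the children of $v$ outside $C$ have at most $KM$ events in total.

Starting from $y_n=y$, we try to construct heavy variables $y_{n-1},\dots,y_0$ with $\rho(y_i,C)>a_i$. Given $y_{i+1}$, apply Lemma 4.8 with threshold $m'_i$. There are three cases.

I) The piece $C$ contains a child of $y_{i+1}$ with more than $m'_i$ events. Take it as $y_i$. Then $\mathrm{rk}(y_{i+1},C)\ge\mathrm{rk}(y_i,C)$.

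II) Some $x\in C$ has $K^2$ subpieces that contain children of $y_{i+1}$ and are not $m_i$-sealed. Since $|X_x|\le K$, some $K$ of them contain parents of one variable with more than $m_i$ events. This variable lies in $C$, because $C$ is $M$-sealed. Take it as $y_i$. Rule (D) gives $\mathrm{rk}(y_{i+1},C)\ge\mathrm{rk}(y_i,C)+1$.

III) Some $x\in C$ has $K^2$ subpieces that contain children of $y_{i+1}$ and are $m_i$-sealed but not $m_i'$-easy. In this case we stop.

Suppose that we never stop. Since the depth is less than $K$, any $K$ consecutive steps include one of Case II. Hence $\mathrm{rk}(y,C)\ge p+1$, and (a) holds for $p+1$.

Suppose instead that Case III occurs. Each of its subpieces $S$ reads more than $H_p(m_i)$ slots of some heavy variable outside $S$, so (b) holds for $S$ and $p$. The witnesses lie in $X_x$. Thus $K$ of the subpieces share a heavy witness $z'$ with $\pi(z',S)\ge p$. Choose a directed path from a $2K$-hub $z$ to $z'$.

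If this path lies in $C$, then $z$ has at least $K$ parents in $C$, and rule (N) gives
$$\mathrm{rk}(y,C)\ge\mathrm{rk}(y_{i+1},C)\ge\lfloor p/\Lambda\rfloor+1.$$
So (a) holds for $p+1$.

Otherwise, let $y^*$ be the last vertex of the path outside $C$, and let $S$ be one of the $K$ subpieces. The vertex $y^*$ is heavy, has a child in $C$, and reaches $z'$ in $C$. Hence $\mathrm{rk}(y^*,C)\ge\mathrm{rk}(z',S)$. If $y^*\ne z'$, then $\eta(y^*)>\eta(z')$, which outweighs any decrease in $\beta$. If $y^*=z'$, then $x$ is a $z'$-junction, so $\beta(z',C)>\beta(z',S)$. Either way $\pi(y^*,C)\ge p+1$, and (b) holds. □

**Theorem 4.10.** *There is a constant $M^*$, depending only on $K$ and $\delta$, such that the problem is solvable if and only if it has a schedule with at most $M^*$ events per variable.*

*Proof.* The piece $V$ is $M_0$-sealed, and (b) cannot hold for it. If a heavy $y$ had $\rho(y,V)>H_{\Lambda K}(M_0)$, Lemma 4.9 would give $\mathrm{rk}(y,V)\ge K$. A $2K$-hub reaching $y$ would then be a $K$-clock. So $\rho(y,V)$ is bounded, and Lemmas 4.3 and 4.6 finish the proof. □

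**Proposition 4.11.** *Part 1 of Theorem 3.5 holds.*

*Proof.* Only the order of events matters, so we may assume that they lie in $\{1,\dots,M^*|V|\}$. Form a constraint problem with one unknown for each $v$. Its value is the function $B_v$ together with, for heavy $v$, an operator for each event. There are polynomially many such values.

For heavy $v$, Definition 4.2 amounts to a unary constraint and one binary constraint per parent. For light $v$, it is one constraint on $v$ and its fewer than $2K$ parents. Add the parents of each light $v$ to every bag originally containing $v$. This gives a tree decomposition of the constraint problem with bags of size at most $2K^2$.

The original decomposition can be found in polynomial time (Bodlaender, 1996), and so can a solution of the constraint problem (Dechter & Pearl, 1989). Lemma 4.3 converts the solution into a plan. □

### 4.3 Examples

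Suppose that depth and treewidth are less than $k$, and that no $k$-hub reaches a vertex with $k$ or more children. Then no $k$-hub has a $k$-bundle, so the clock-width is less than $k$. In particular, bounded depth and treewidth give tractability when either the indegree or the outdegree is bounded.

Polytrees of bounded depth need no degree condition. In a polytree, the petals that avoid the stem $u$ lie in distinct components of $G-u$, and each contains only one neighbour of $u$. So there is no 4-comb. For $k\ge4$, rule (D) never applies and rule (N) forces $z'=u$. The stem used inside such a petal must then be a proper descendant of $u$, so the rank is bounded by the depth.

## 5. Unbounded Clock-Width Is Hard for Tame Classes

In this section we prove Part 2 of Theorem 3.5. Throughout, $\mathcal G$ is a tame class, and *hard* means that CNF-SAT reduces to the problem in polynomial time with polynomial advice.

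### 5.1 Intuition

A hub can use its parents as a one-way counter, so that it has a list of operators which can be applied once each and only in order. If operator $j$ checks clause $j$ of a formula, it only remains to ensure that no operator is skipped. We do this by making descendants of the hub read a long word, one letter each. The difficulty is to force the readers to act one after another.

A comb orders them directly, along its path. Rule (D) lets them inherit an order from another hub. Rule (N) amplifies order, since a word of length $O(\sqrt L)$ can address any one of $L$ moments in the history of a hub. Taking a square root at each level keeps the recursive construction polynomial in size.

### 5.2 Formal Proof

We first dispose of large depth and large treewidth. Lemma 5.4 reduces the other cases to building *forcing layouts*, which we do in Lemmas 5.5–5.9.

**Lemma 5.1.** *If $\mathcal G$ has unbounded depth or unbounded treewidth, then $\mathrm{PE}(\mathcal G,10)$ is hard.*

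*Proof.* In the first case $\mathcal G$ contains all directed paths. Plan existence for these is NP-hard with domains of size 5 (Giménez & Jonsson, 2009, Proposition 5.5).

In the second case we use the grid theorem, which says that every graph of sufficiently large treewidth contains a subdivision of any given wall (Robertson & Seymour, 1986). By tameness, $\mathcal G$ contains for each $n$ a graph with $O(n^2)$ vertices and maximum degree three that has the $n\times n$ grid as a minor. This graph and the branch sets of the minor are the advice.

Take a formula with $n$ clauses and variables $x_1,\dots,x_n$. Label grid cell $(i,j)$ with two bits, giving the value of $x_j$ and whether clause $i$ is satisfied by $x_1,\dots,x_j$. Satisfiability is expressed by constraints on single cells and on adjacent cells. Transfer these to the graph, imposing equality within each branch set.

Each vertex starts blank and chooses one of its permitted labels, of which there are at most four. It can confirm its label when all its parents hold compatible labels, whether chosen or confirmed. From a confirmed label it can move to a final value, which is its goal. This uses ten values, and a plan exists exactly when the constraints are satisfiable. □

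From now on the members of $\mathcal G$ have depth at most $h$. Constants in $O(\cdot)$ may depend on $\mathcal G$. We regard the operators of a plan as applied at distinct real times.

A *window variable* $p$ has initial value 0, goal value 2, and two operators, *open* ($0\to1$) and *close* ($1\to2$), to which we may add pre-conditions. Its *window* is the interval between these operators. We write $p<q$ if $p$ closes before $q$ opens, and $p\sqsubset q$ if the window of $p$ lies inside that of $q$.

**Definition 5.2.** A *layout* on $G$ consists of a planning problem whose operators each change one variable, and a set of *wires*. Each variable is placed at a vertex, and its operators mention only variables at that vertex or its parents. A wire is a path between the places of two window variables $p,q$, labelled with a requirement $p<q$ or $p\sqsubset q$. A *solution* is a plan meeting these requirements. The *size* is the number of variables and operators.

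A variable is *alone* if its vertex has no other variable and no wire passing through it. The layout is *thin* if the following hold.

1. Each variable has at most 30 values and is an end of at most two wires.
2. At each vertex, the variables and the wires passing through number at most eight in total.
3. The union of the wires is a forest.
4. Each operator mentions at most eight variables that are not alone.

If a wire $p\sqsubset q$ would have length zero, we identify $p$ with $q$ instead.

A *word* is a sequence $w_0\cdots w_{L-1}$ over $\{0,1,2,3\}$ with $w_0=0$ and consecutive letters distinct. The *counting word* has $w_i=i\bmod4$. A variable *shows* a word if it takes its letters as values at increasing times. We use three gadgets.

- An *emitter* for $w$ is a variable with initial value 0, together with window variables $b_0,\dots,b_{L-1}$, its *ports*, placed at distinct parents of its vertex. For $1\le j<L$, operator $j$ changes the emitter from $w_{j-1}$ to $w_j$, provided that $b_i=2$ for $i<j$ and $b_i=0$ for $i\ge j$. The operators can be applied only in increasing order and at most once each. If the emitter shows $w$, all are applied and $b_0<\dots<b_{L-1}$.
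- A *pipe* carries a variable along a directed path. Each later vertex has a variable, initially 0, that may copy the previous one. The value at the end of the pipe at time $t$ is the value of the source at some time $o(t)\le t$, where $o$ is nondecreasing. So every word shown at the end is shown by the source.
- A *reader* is a window variable at a child of the end of a pipe, which can open only when the end holds a specified letter.

**Definition 5.3.** A *forcing layout of order $L$* is a thin, solvable layout with an emitter for the counting word of length $L$, all of whose operators are applied in every solution. In addition, the vertex of this emitter has $L$ *spare* parents that carry no variable or wire.

**Lemma 5.4.** *Let $d_0=30^8+1$. If, for all large $L$, some member of $\mathcal G$ has a forcing layout of order $L$ and size polynomial in $L$, then $\mathrm{PE}(\mathcal G,d_0)$ is hard.*

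*Proof.* Keep only the edges used by pre-conditions, the edges from spare parents to the emitter, and one directed edge for each edge of the wire forest. Delete unused vertices. Polynomially many vertices carry a variable, are spare, or are branch points of the forest. All others lie inside polynomially many threads. Shorten these by tameness, rerouting the wires along them. The resulting graph is in $\mathcal G$ and has polynomial size. Together with its layout, it is the advice.

To eliminate a wire, put a new window variable at each inner vertex and impose the relation of the wire between consecutive variables. This preserves solvability, since both relations are transitive and a window can be inserted between any two related windows. Each requirement now concerns some $p$ at a parent of the vertex of some $q$. We enforce it as follows.

| Requirement | Opening $q$ needs | Closing $q$ needs |
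|---|---|---|
| $q\sqsubset p$ | $p=1$ | $p=1$ |
| $p\sqsubset q$ | $p=0$ | $p=2$ |
| $p<q$ | $p=2$ | |
| $q<p$ | | $p=0$ |

Take a formula with at most $L$ variables and, after repeating clauses, exactly $L-1$ clauses. For each of its variables, put at a spare parent a variable that can move once, from blank to true or false. Replace operator $j$ of the emitter by one copy for each literal of clause $j$, with that literal as an extra pre-condition. Since the layout is forcing, the new problem is solvable exactly when the formula is satisfiable.

Finally, merge the variables at each vertex into one variable with at most $30^8$ values. Each operator needs a constant number of copies, because all but a constant number of the variables it mentions are alone. Add a final value, reachable from the tuples that satisfy the goals at that vertex, and make it the goal. The causal graph is a subgraph of the advice graph, so it lies in $\mathcal G$. □

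**Lemma 5.5.** *For each $L$ there is $k$ such that every member of $\mathcal G$ with a $k$-comb has a forcing layout of order $L$ and size $O(L)$.*

*Proof.* Put an emitter for the counting word at the hub, and a pipe from the hub to the stem. Choose $2L$ parents of the hub off the pipe, as ports and spares, and discard the petals containing them. Deleting these vertices cuts the path of the comb into at most $2L+1$ parts. For large $k$, one part meets $L$ of the remaining petals.

In each of these petals take a shortest path, called a *tooth*, from a child of the stem to that part. Number the teeth in the order in which they attach. At the start of tooth $i$ put a reader $p_i$ of the letter $i\bmod4$. Wire $p_i<p_{i+1}$ through the two teeth and the segment between them.

The layout is thin. In any solution the readers force the emitter to show the counting word. Emitting, copying and reading one letter at a time gives a solution. □

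From now on, assume also that no member of $\mathcal G$ has a $\kappa$-comb, for some constant $\kappa$. If $y$ is reachable from a $\kappa$-hub, then any path meets fewer than $\kappa$ petals of any bundle of $y$. We use this in the following form.

> (∗) Given a bounded number of paths, which may be single vertices, a large enough bundle of such a vertex has as many petals avoiding them as we wish.

Say that $z$ *$k$-drives* $y$ if $y$ has a $k$-bundle in $V$ in which every petal contains a parent of $z$. A *$k$-cascade* is a sequence $z_0,\dots,z_k$, with repetitions allowed, in which each $z_{s+1}$ $k$-drives $z_s$.

**Lemma 5.6.** *For each $L$ there is $k$ such that every member of $\mathcal G$ with a $k$-cascade has a forcing layout of order $L$ and size $O(L^2)$.*

*Proof.* The vertices $z_1,\dots,z_k$ are $k$-hubs. For $1\le s\le L$, let $Q_s$ be a directed path from $z_s$ to the stem of its bundle. If these paths are disjoint, we use $z_1,\dots,z_L$ and call this the *open* case.

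Otherwise, let $Q_{s'}$ be the first path that meets an earlier path $Q_s$. Then $z_{s'}$ reaches the stem of the bundle of $z_s$, so $z_{s+1}$ drives $z_{s'}$. We use the cycle $z_{s+1},\dots,z_{s'}$, with the last path rerouted to that stem. In either case, rename the vertices used as $z_1,\dots,z_m$. No vertex lies on more than two of their paths.

Put an emitter for the counting word at each $z_s$, with a pipe along its path. Off these paths, reserve $L$ spare parents of $z_1$, and in the open case $L$ more for its ports.

For each pair $z_s,z_{s+1}$, including $z_m,z_1$ in the cyclic case, use (∗) to choose $L$ petals avoiding all vertices and paths chosen earlier. In petal $i$ take a path from a child of the stem to a parent of $z_{s+1}$. Put a reader $p_i$ of $i\bmod 4$ at the first end and the port $b_i$ of $z_{s+1}$ at the second, and wire $p_i\sqsubset b_i$.

The layout is thin. It is solved by letting all emitters advance in step, and running all windows numbered $i$ between steps $i$ and $i+1$.

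Consider any solution, and let $r_s$ be the number of operators applied by emitter $s$. We claim that $r_s\ge r_{s+1}$, with equality only if $r_{s+1}=L-1$. This gives $r_1=L-1$ in both the open and the cyclic case.

Let emitter $s+1$ apply the operators $j_1<\dots<j_r$, where $r=r_{s+1}$, and put $j_0=0$ and $j_{r+1}=L$. Every operator adds 1 modulo 4, so $j_l\equiv l\pmod 4$ for $l\le r$. Let *group $l$* consist of the indices $i$ with $j_l\le i<j_{l+1}$. All ports of one group close before any port of a later group opens.

Let $t_i$ be the opening time of $p_i$, and let $\nu(i)$ be the number of operators applied by emitter $s$ up to time $o(t_i)$. Then $\nu(i)\equiv i\pmod4$, and $\nu$ does not decrease from one group to a later one. Hence
$$0\le\nu(j_0)<\dots<\nu(j_r)\le r_s,$$
which proves $r_s\ge r$.

Suppose that $r_s=r<L-1$. Then $\nu(j_l)=l$ for all $l\le r$, and some group $l$ has more than one element. If $l<r$, its size is 1 modulo 4, so it contains $i=j_l+2$. But $l-1\le\nu(i)\le l+1$ contradicts $\nu(i)\equiv l+2$. If $l=r$, the group contains $i=j_r+1$, and $r-1\le\nu(i)\le r$ contradicts $\nu(i)\equiv r+1$. □

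It remains to treat clocks when, after increasing $\kappa$, no member of $\mathcal G$ has a $\kappa$-cascade either. We first describe the components of the construction, and then place them in the graph.

**Definition 5.7.** A *row* of length $L$ is a layout with window variables $p_0,\dots,p_{L-1}$ such that:

- (R1) in every solution, $p_0<\dots<p_{L-1}$;
- (R2) for any disjoint open intervals $I_0<\dots<I_{L-1}$, some solution has the window of each $p_i$ inside $I_i$.

Let $w$ be a word of length $L$, and let $0<\ell<L-1$. A *tester* for $(w,\ell)$ is a layout whose operators may also read one external variable $\sigma$. It has a window variable $\mu$, its *mark*, such that:

- (T1) in every solution there are times $t_0<\dots<t_{L-1}$ with $\sigma(t_i)=w_i$, and the window of $\mu$ lies between $t_{\ell-1}$ and $t_{\ell+1}$;
- (T2) if $\sigma=w_i$ throughout $I_i$, for open intervals $I_0<\dots<I_{L-1}$, then some solution has the window of $\mu$ inside $I_\ell$.

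We use four constructions. In the first two, $\sigma$ is placed at a vertex $y$.

**A. A short tester.** Let $L\le29$. At a child of $y$, put a window variable $\mu'$ and a variable that must count from 0 to $L$. The step from $i$ to $i+1$ requires $\sigma=w_i$. For $i=\ell-1$ it also requires $\mu'=0$, and for $i=\ell+1$ it also requires $\mu'=2$. Wire $\mu\sqsubset\mu'$.

**B. A tester from a row.** Let the $p_i$ be at children of the end of a directed path $Q$ starting at $y$. If $Q$ has no edges, let $p_i$ read $w_i$, and wire $\mu\sqsubset p_\ell$.

Otherwise, at the second vertex of $Q$ put a window variable $\mu'$ and a variable $\sigma'$ with initial value 0. When $\mu'\ne1$, the variable $\sigma'$ may copy $\sigma$. When $\mu'=1$ and $\sigma=w_\ell$, it may take a new value $\star$. Pipe $\sigma'$ along the rest of $Q$. Let the row read $w$ with $w_\ell$ replaced by $\star$, and wire $\mu\sqsubset\mu'$.

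**C. A row from a row.** Let the given row read the counting word, through a pipe, from an emitter for that word with ports $b_i$. The new row has new window variables $p_i$, wired by $p_i\sqsubset b_i$.

**D. A row from testers.** Let $m=\lceil\sqrt L\,\rceil$. Take an emitter for
$$U=\big((012)^m\,3\big)^m,$$
followed by a pipe. For each $i=\alpha m+\gamma<L$, where $0\le\alpha,\gamma<m$, attach to the end of the pipe a tester for
$$(03)^\alpha\,(012)^m\,3\,(03)^{m-1-\alpha}.$$
This word has length $5m-1$. The marked position is the letter 1 in triple number $\gamma$, counting from zero. The mark of this tester is $p_i$.

**Lemma 5.8.** *Constructions A and B give testers, and C and D give rows.*

*Proof.* This is immediate for A, and for B when $Q$ has no edges.

In the other case of B, (R1) forces $\sigma'$ to show the modified word. Let $t_i$ be the time at which its letter $i$ was written, or the starting time if it is the initial value. Then $\sigma(t_i)=w_i$. Moreover, $\mu'=1$ holds at $t_\ell$ but not at $t_{\ell\pm1}$, which gives (T1). For (T2), write each letter and copy it down the pipe early in $I_i$, running $\mu'$ and $\mu$ inside $I_\ell$. Then apply (R2) to the remaining parts of the intervals.

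In C, the emitter must show the whole counting word, so its ports, and hence the new $p_i$, are ordered. For (R2), arrange that letter $i$ is held at both ends of the pipe during a subinterval of $I_i$, and run all windows numbered $i$ there.

In D, each tested word has $m$ letters 3, as does $U$. Any embedding of it in $U$ therefore maps its factor $(012)^m$ onto block $\alpha$ of $U$. By (T1), the window of $p_i$ lies between two times at which the end of the pipe holds letters originating in triple $i$ of $U$. All testers read the same variable, and $o$ is nondecreasing, so (R1) follows. For (R2), run the emitter and pipe through all of $U$, so that the 1 of triple $i$ is at the end of the pipe during a subinterval of $I_i$. Then apply (T2). □

**Lemma 5.9.** *For each $L$ there are $k(L)$ and $r(L)$ such that the following holds in every member of $\mathcal G$. Let $y$ be reachable from a $\kappa$-hub, let $C$ be connected with $y\notin C$ and $\mathrm{rk}_{k(L)}(y,C)\ge r(L)$, and let $a,a'\in C$. For any $(w,\ell)$ with $w$ of length $L$, there is a tester inside $C$ that reads a variable at $y$ and has its mark at $a$. It has size $O(L^3)$. It is thin even when a suitable path $\Pi$ in $C$ from $a'$ to $a$ is counted as the last part of a further wire.*

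*Proof.* Let $\Theta$ be a shortest-path tree of the undirected graph induced by $C$, rooted at $a$. Let $\Pi$ be its path between $a$ and $a'$. We use induction on $L$. If $L\le29$, apply Construction A at a child of $y$ in $C$, routing the wire in $\Theta$.

Let $L\ge30$, so that $L'=5\lceil\sqrt L\,\rceil-1<L$. Put $r(L)=r(L')+\kappa$. Take $k(L)\ge\max\{k(L'),\kappa\}$ large enough for the choices below.

Unfold Definition 3.2, starting from $z_0=y$. As there is no $\kappa$-cascade, rule (D) is used some number $e<\kappa$ of times, and then rule (N) is used. We obtain:

- vertices $z_0,\dots,z_e$, with bundles $\mathcal B_0,\dots,\mathcal B_e$ and directed paths $Q_0,\dots,Q_e$ to their stems;
- for $s<e$, a parent of $z_{s+1}$ in each petal of $\mathcal B_s$;
- a vertex $z$ with $k(L)$ parents in $C$, and a directed path $Q'$ in $C$ from $z$ to a vertex $z'$, such that $\mathrm{rk}_{k(L')}(z',S)\ge r(L')$ for each petal $S$ of $\mathcal B_e$.

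The paths $Q_0,\dots,Q_e$ are pairwise disjoint. An intersection would give a cycle of driving vertices, as in Lemma 5.6, and hence a $\kappa$-cascade. For $s<e$, shrink each petal of $\mathcal B_s$ to a path from a child of the stem to a parent of $z_{s+1}$. Now make the following choices, in order.

1. Reserve $\Pi$, $Q'$ and $Q_0,\dots,Q_e$. If $Q_0$ has an edge, also reserve the path in $\Theta$ from $a$ to the second vertex of $Q_0$.
2. Reserve $|U|$ parents of $z$ in $C$, off the directed paths, as ports.
3. If $Q_0$ has no edge, consider the petals of $\mathcal B_0$ that avoid everything reserved. Let $a''$ be a vertex of these petals nearest to $a$ in $C$. Select its petal and give it number $\ell$. Reserve the path in $\Theta$ from $a$ to $a''$, which meets that petal only at $a''$.
4. For $s=0,\dots,e$, select petals of $\mathcal B_s$ until there are $L$, avoiding everything reserved and all petals selected from earlier bundles.

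These choices are possible by (∗), since the petals selected before those of $\mathcal B_e$ are paths.

In each selected petal $S$ of $\mathcal B_e$, the induction hypothesis gives a tester of length $L'$ that reads a variable at $z'$ and has its mark at a child of the stem. If $S$ contains $a''$, we use $a''$ as its second prescribed vertex. Construction D, with its emitter at $z$ and its pipe along $Q'$, makes the marks into a row.

For $s=e,\dots,1$, apply Construction C with its emitter at $z_s$, its pipe along $Q_s$, and its wires along the selected petals of $\mathcal B_{s-1}$. This gives a row at children of the stem of $\mathcal B_0$.

Finally, apply Construction B along $Q_0$. If $Q_0$ has an edge, the wire is the path reserved in Step 1. Otherwise it runs in $\Theta$ to $a''$ and continues to $p_\ell$, either along the petal (if $e>0$) or along the path supplied by the induction hypothesis (if $e=0$).

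We check thinness. Condition 1 is clear. Outside the selected petals, a vertex carries at most two variables of emitters or pipes, the variables $\mu$ and $\mu'$, one port, and two wires. A petal that is a path carries a reader, a port and at most two wires. The other petals are covered by induction. This gives Condition 2.

The paths used in $\Theta$ form a tree that meets the selected petals in at most one vertex, which gives Condition 3. For Condition 4, only emitters need attention. All ports of $z_1,\dots,z_e$ are alone, except possibly one in petal $\ell$. A port of $z$ is alone unless it lies on one of the two paths used in $\Theta$. These are shortest paths in $C$, and $z\in C$, so each contains at most three neighbours of $z$.

The size satisfies $s(L)\le L\,s(L')+O(L)$, where $L'\le6\sqrt L$. Since $L(6\sqrt L)^3=o(L^3)$, induction gives $s(L)=O(L^3)$. □

**Theorem 5.10.** *If $\mathcal G$ has bounded depth, and for every $k$ some member has a $k$-comb or a $k$-clock, then for every $L\ge30$ some member has a forcing layout of order $L$ and size $O(L^3)$.*

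*Proof.* By Lemmas 5.5 and 5.6, we may assume that no member has a $\kappa$-comb or a $\kappa$-cascade. Take a $k$-clock $y$ with $k$ sufficiently large. Carry out the inductive step of Lemma 5.9 with $C=V$, omitting $\Theta$, $\Pi$, Step 3 and Construction B. In Step 2, also reserve $2L$ further parents of $y$, off the directed paths.

We obtain a row at children of the end of $Q_0$. Put an emitter for the counting word at $y$, using the extra parents as ports and spares. Pipe it along $Q_0$, and let the row read the counting word. The layout is thin as before. It is solvable by (R2), and (R1) forces every operator of this emitter to be applied. □

**Proposition 5.11.** *Part 2 of Theorem 3.5 holds with $d_0=30^8+1$.*

*Proof.* If depth or treewidth is unbounded, use Lemma 5.1. Otherwise Theorem 5.10 applies, and Lemma 5.4 gives the reduction. □

### 5.3 Examples

Consider the graphs with edges $(u_i,z)$, $(z,v_i)$ and $(u_i,v_i)$ for $1\le i\le k$. They are acyclic, and deleting $z$ leaves disjoint edges. The petals $\{u_i,v_i\}$ show that $z$ drives itself. Lemma 5.6 puts an emitter at $z$, ports at the $u_i$ and readers at the $v_i$. No advice or merging is needed, so subgraphs of these graphs are NP-hard in the ordinary sense, with four values per variable.

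The second example shows that rule (N) cannot be dropped. Take the nodes of a complete $k$-ary tree of height $k+1$, without its edges, for $k\ge3$. Give each node $k$ private parents. Whenever a node is one or two levels below a tree ancestor, give the two a new common child. The resulting graph has depth three and treewidth two.

Rule (D) never applies for this $k$, because all parents of $k$-hubs have degree one. Combs stay bounded too. Given a node $x$ and a path, delete $x$, the node above it, and the at most three nodes directly below $x$ whose subtrees the path visits. Every component that the path then meets contains at most one child of $x$.

For a node $x$, let $S_x$ consist of the nodes of its subtree together with their neighbours, and let $x^+$ be the node above $x$. Apply rule (N) with $z=z'=x$ and with petals $S_{x'}$, for $x'$ directly below $x$. By induction, $\mathrm{rk}_k(x^+,S_x)$ is at least the height of $x$. So the top node is a $k$-clock.

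## 6. Discussion

For tame classes and sufficiently large bounded domains, and assuming NP ⊄ P/poly, the directed paths of Giménez and Jonsson (2009) are one of four obstructions that together account for all intractability of plan existence. The examples of Section 5.3 show that depth and treewidth alone do not locate the boundary, even for acyclic graphs.

The result has some limits. We have not tried to minimize $d_0$. For small domains the algorithm still applies, but further classes can be tractable, as binary chains are. The exponent of the algorithm grows rapidly with clock-width and domain size. The reductions use advice to find a suitable member of an arbitrary class, and they are uniform whenever that advice can be generated in polynomial time.

Two neighbouring questions need further ideas. Our emitters have long pre-conditions, so bounding the number of pre-conditions may make more classes tractable. Also, Lemma 4.3 treats reversible moves as free, so the algorithm does not find optimal plans. We leave both classifications open.

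## Appendix A. Strongly Connected Components

*Proof of Lemma 4.1.* We may assume $k\ge2$. Let $Z$ be a strongly connected component. It has a spanning tree directed towards a root, of depth less than $k$. If $|Z|$ exceeds a suitable constant $c$, some $z\in Z$ therefore has $k^k$ parents in $Z$.

Take a minimal tree directed away from $z$ that contains these parents. Its depth is less than $k$, so it has $k$ branches at some vertex $u$. Each branch contains a leaf, which is a parent of $z$. The branches form a $k$-bundle of $z$ with stem $u$, and rule (D) shows that $\mathrm{rk}_k(z,V)\ge r$ implies $\mathrm{rk}_k(z,V)\ge r+1$. Thus $z$ is a $k$-clock, a contradiction.

Let $G^*$ be the contracted graph, and put $K=c^2k$. Contraction increases neither depth nor treewidth. Suppose that $G^*$ has a $K$-comb. Its hub contains a $k$-hub of $G$, which reaches every vertex of the stem. One vertex of the stem has children in $k$ petals, and the path lifts to a path of $G$ through the same components. This gives a $k$-comb in $G$, a contradiction.

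For a set $C$ of components, write $\overline C$ for its union. We claim that $\mathrm{rk}_K(Y,C)\ge r$ in $G^*$ implies $\mathrm{rk}_k(y,\overline C)\ge r$ in $G$ for some $y\in Y$. This is clear for $r=0$. In the step from $r$ to $r+1$, some vertex $u$ of the stem has children in $ck$ petals, and some $y\in Y$ reaches $u$ in $\overline C$. Let $Z\in C$ be the component playing the role of $z$.

Under rule (D), some $z\in Z$ has parents in $k$ of these petals. By induction, some vertex of $Z$ has rank at least $r$ in $\overline C$. So does $z$, which reaches that vertex inside $Z$.

Under rule (N), some $z\in Z$ has $k$ parents in $\overline C$. It reaches in $\overline C$ every vertex of the component $Z'$ playing the role of $z'$. By induction and the pigeonhole principle, one vertex of $Z'$ has rank at least $r$ in $k$ of the $ck$ petals. This proves the claim.

Finally, a $K$-clock $Y$ of $G^*$ would contain both a $k$-hub and a vertex of rank at least $k$. The former reaches the latter, so it would be a $k$-clock of $G$. □

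## References

Aghighi, M., Jonsson, P., & Ståhlberg, S. (2015). Tractable cost-optimal planning over restricted polytree causal graphs. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*.

Bäckström, C., & Jonsson, P. (2013). A refined view of causal graphs and component sizes: SP-closed graph classes and beyond. *Journal of Artificial Intelligence Research, 47*, 575–611.

Bäckström, C., Jonsson, P., & Ordyniak, S. (2018a). A refined understanding of cost-optimal planning with polytree causal graphs. In *Proceedings of the 11th Annual Symposium on Combinatorial Search*.

Bäckström, C., Jonsson, P., & Ordyniak, S. (2018b). Novel structural parameters for acyclic planning using tree embeddings. In *Proceedings of the 27th International Joint Conference on Artificial Intelligence*, pp. 4653–4659.

Bodlaender, H. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing, 25*(6), 1305–1317.

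Brafman, R., & Domshlak, C. (2003). Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research, 18*, 315–349.

Brafman, R., & Domshlak, C. (2006). Factored planning: How, when, and when not. In *Proceedings of the 21st National Conference on Artificial Intelligence*, pp. 809–814.

Chen, H., & Giménez, O. (2010). Causal graphs and structurally restricted planning. *Journal of Computer and System Sciences, 76*(7), 579–592.

Dechter, R., & Pearl, J. (1989). Tree clustering for constraint networks. *Artificial Intelligence, 38*(3), 353–366.

Domshlak, C., & Dinitz, Y. (2001). Multi-agent off-line coordination: Structure and complexity. In *Proceedings of the 6th European Conference on Planning*, pp. 277–288.

Giménez, O., & Jonsson, A. (2008). The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research, 31*, 319–351.

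Giménez, O., & Jonsson, A. (2009). Planning over chain causal graphs for variables with domains of size 5 is NP-hard. *Journal of Artificial Intelligence Research, 34*, 675–706. Also arXiv:1401.3467.

Helmert, M. (2006). The Fast Downward planning system. *Journal of Artificial Intelligence Research, 26*, 191–246.

Katz, M., & Domshlak, C. (2010). Implicit abstraction heuristics. *Journal of Artificial Intelligence Research, 39*, 51–126.

Katz, M., & Keyder, E. (2012). Structural patterns beyond forks: Extending the complexity boundaries of classical planning. In *Proceedings of the 26th AAAI Conference on Artificial Intelligence*.

Robertson, N., & Seymour, P. (1986). Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B, 41*(1), 92–114.

Williams, B., & Nayak, P. (1997). A reactive planner for a model-based executive. In *Proceedings of the 15th International Joint Conference on Artificial Intelligence*, pp. 1178–1185.
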